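# The price of over-smoothing in Tikhonov and RKHS regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Lu computed the small noise rates of Tikhonov regularization with the adaptive fractional Sobolev norms $H_G^s$, and found that over-smoothing preserves the optimal rate. Their theorem requires a polynomial or exponential spectrum, and coefficients comparable to a power of the eigenvalues. We prove a quantitative form of this principle for every trace-class operator and every identifiable true function. For $t\ge s$, the oracle error of $H_G^t$ is at most $\frac{2(t+1)}{s+t+2}$ times that of $H_G^s$ at every noise level. This factor is within 5% of the best possible one for each pair $(s,t)$. In geometric mean over small noise levels, the factor is at most $4/\pi$, which is the best constant valid for all $s\le t$. We also determine the rate at the critical smoothness and the exact leading constants. Finally, we extend the comparison to equivalent norms that are not diagonal in the eigenbasis of the operator. For these, it holds if and only if $t\ge 2s+2$.

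**Keywords**: ill-posed inverse problem, Tikhonov regularization, over-smoothing, oracle error, small noise

## 1 Introduction

Suppose that a function $\phi_*$ is to be recovered from data $y=L\phi_*+\sigma\dot W$, where $L$ is a compact linear operator and $\dot W$ is white noise. Given the least squares loss $\mathcal E$, Tikhonov's method returns
$$\widehat\phi_\lambda=\arg\min_\phi\ \mathcal E(\phi)+\lambda\|\phi\|_\star^2 .$$
The user chooses both the norm and the hyper-parameter $\lambda$. To isolate the effect of the norm, one gives each norm its best $\lambda$ and compares the resulting mean squared errors. We call these *oracle errors*.

Lang and Lu [9] made this comparison for the norms $\|\phi\|_{H_G^s}=\|\mathcal L^{-s/2}\phi\|$, where $\mathcal L=L^*L$. They assume that the eigenvalues of $\mathcal L$ satisfy either $\lambda_i\asymp i^{-\nu}$ with $\nu>1$, or $\lambda_i\asymp e^{-\nu i}$. They set $\beta=1+1/\nu$ in the first case and $\beta=1$ in the second. They also assume that every coefficient of $\phi_*$ satisfies $|c_i|\asymp\lambda_i^r$. Their main theorem gives the order of the optimal $\lambda$ and of the oracle error:
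$$R_s(\sigma)\asymp\begin{cases}\sigma^{2-\frac{2\beta}{2r+1}},& s>r-\frac{\beta+1}2,\\[2pt] \sigma^{2-\frac{2\beta}{2s+2+\beta}},& s<r-\frac{\beta+1}2.\end{cases}\tag{1.1}$$
Within this model, increasing $s$ never worsens the rate.

This leaves open how much over-smoothing can cost on a general problem or at a fixed noise level. The critical value of $s$ and non-diagonal norms are also left open in [9]. We make three contributions.

- **A comparison without decay or smoothness assumptions** (Theorem 3.1). We prove that $R_t\le\frac{2(t+1)}{s+t+2}R_s$ whenever $t\ge s$. For example, the RKHS regularizer ($t=1$) never has more than $4/3$ times the oracle error of the $L^2$-regularizer ($s=0$). On average over small noise levels the factor is at most $4/\pi$, even when the competitor chooses $s\le t$ separately for each $\sigma$. Section 4 shows how sharp these constants are.
- **Rates for every $s$, with constants** (Theorem 3.6). We obtain (1.1) from conditions on two partial sums. At the critical smoothness the rate carries the extra factor $|\ln\sigma|^{\beta/(2r+1)}$. When the partial sums have exact power asymptotics, we find the leading constants.
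- **Non-diagonal norms** (Theorem 3.7). All Hilbert norms equivalent to that of $H_G^t$ match $H_G^s$ up to a constant on all problems if and only if $t\ge2s+2$. For these norms, the threshold for the optimal rate moves from $r-\frac{\beta+1}2$ to $2r+1-\beta$.

**Notations.** Unmarked norms and inner products are those of $L^2_\rho$. We write $a\lesssim b$ if $a/b$ is bounded, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. The logistic function is $g(x)=(1+e^{-x})^{-1}$. Throughout, $\ell$ is a random variable with $\mathbb P(\ell>x)=(1+x)^{-2}$ for $x\geq0$, and
$$\Psi(z):=\mathbb E\,\ell^z=\Gamma(1+z)\Gamma(2-z)=\frac{\pi z(1-z)}{\sin\pi z},\qquad -1<z<2 .$$
The function $\Psi$ is strictly log-convex, with $\Psi(z)=\Psi(1-z)$ and $\Psi(0)=\Psi(1)=1$. Its minimum is $\Psi(1/2)=\pi/4$.

**Related works.** *Convergence rates* for these estimators, also known as fractional or weighted Tikhonov methods, are studied under deterministic noise in [2, 5]. Bias–variance computations under random noise go back to [15], and [7] characterizes rates through spectral tails of the solution. Wang, Lu and Yu [16] extend the upper bounds in (1.1) to Sobolev balls for polynomial spectra. They also report an extra factor $|\ln\sigma|$ in the upper bound at the threshold. Theorem 3.6 gives the exact power of this logarithm, by a standard method.

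*Problem-by-problem comparisons* are known for other pairs of methods. Spectral cut-off is within a factor 4 of ridge regression [3], and gradient flow is within a factor 1.69 of it [1]. Under Gaussian random design, cut-off is within a constant of every monotone filter [8]. A termwise comparison as in [3] would give $R_t\le4R_s$. The closest work to ours is that of Peng and Yang [13] and Xu and Zhang [17] on averaging nested least squares models. Under monotonicity assumptions, [17] shows that averaging gains at most a factor 2 over selection. The function $\Psi$ appears in its computation for polynomially decaying coefficients. To our knowledge, the factor $\frac{2(t+1)}{s+t+2}$ is new, as is the fact that the power-law constant $1/\Psi$ bounds the average ratio on *every* problem.

For *non-commuting penalties*, upper rate bounds under source conditions are well known [11, 12]. We borrow from Natterer [12] the use of the Heinz inequality. What we add is the problem-by-problem comparison, its exact range of validity, and matching lower bounds.

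## 2 Tikhonov and RKHS regularization

### 2.1 The linear inverse problem

We use the setting of [9], with the forward operators stacked into a single operator $L$ on $L^2_\rho$. The normal operator $\mathcal L=L^*L$ is assumed to be of trace class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\psi_i$. These span the function space of identifiability $H=\mathrm{Null}(\mathcal L)^\perp$. The true function is
$$\phi_*=\sum_ic_i\psi_i\in H\setminus\{0\}.$$
After the term independent of $\phi$ is dropped, the loss is
$$\mathcal E(\phi)=\langle\mathcal L\phi,\phi\rangle-2\langle\phi^y,\phi\rangle,\qquad \phi^y=\mathcal L\phi_*+\sigma\mathcal L^{1/2}\xi ,$$
where $\xi$ is a white noise on $H$.

A *filter* is a sequence $h=(h_i)$ in $[0,1]$. It defines the estimator $\sum_ih_i\lambda_i^{-1}\langle\phi^y,\psi_i\rangle\psi_i$, whose mean squared error is
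$$\sigma^2V(h)+B(h),\qquad V(h)=\sum_i\frac{h_i^2}{\lambda_i},\quad B(h)=\sum_i(1-h_i)^2c_i^2 .\tag{2.1}$$

### 2.2 Fractional Sobolev spaces and oracle errors

For $s\ge0$, let $H_G^s=\mathcal L^{s/2}H$, with norm $\|\mathcal L^{-s/2}\phi\|$. The case $s=1$ is the data-adaptive RKHS of [10]. Minimizing $\mathcal E(\phi)+\lambda\|\phi\|^2_{H_G^s}$ one coordinate at a time gives the filter
$$h_i=\frac{\lambda_i^{s+1}}{\lambda_i^{s+1}+\lambda}.$$
We write $V_s(\lambda)$ and $B_s(\lambda)$ for the corresponding sums in (2.1), and $e(\lambda;s)=\sigma^2V_s(\lambda)+B_s(\lambda)$.

**Definition 2.1 (Oracle errors).** Set
$$R_s(\sigma)=\inf_{\lambda>0}e(\lambda;s),\qquad \underline R_t(\sigma)=\inf_{0\le s\le t}R_s(\sigma).$$

Both quantities are finite, positive and nondecreasing in $\sigma$. Moreover, $R_s(\sigma)/\sigma^2$ is nonincreasing.

To compare two norms, fix $s\le t$ and $\lambda>0$, and put
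$$q=\frac{t+1}{s+1},\qquad x_i=\ln\frac{\lambda_i^{s+1}}\lambda .$$
The $H_G^s$-filter with hyper-parameter $\lambda$ is then $g(x_i)$. The $H_G^t$-filters are
$$h^u_i=g\big(q(x_i-u)\big),\qquad u\in\mathbb R,\tag{2.2}$$
where $u$ corresponds to the hyper-parameter $(\lambda e^u)^q$.

## 3 Small noise analysis for regularized estimators

### 3.1 Arbitrary operators: comparison of norms

Our main result needs no assumption beyond those of Section 2.1.

**Theorem 3.1 (Price of over-smoothing).** *Let $t\ge0$.*

(a) *For all $s\in[0,t]$ and all $\sigma>0$,*
$$R_t(\sigma)\le\frac{2(t+1)}{s+t+2}\,R_s(\sigma).$$

(b) *Let $0<\sigma_0<\sigma_1$ and $D=\ln(\sigma_1/\sigma_0)$. Define $\theta\in[0,1]$ by $R_t(\sigma_1)/R_t(\sigma_0)=(\sigma_1/\sigma_0)^{2\theta}$. Then*
$$\exp\left(\frac1D\int_{\sigma_0}^{\sigma_1}\ln\frac{R_t(\sigma)}{\underline R_t(\sigma)}\,\frac{d\sigma}\sigma\right)\le\frac{e^{\pi^2/(12D)}}{\Psi(\theta)}\le\frac4\pi\,e^{\pi^2/(12D)} .$$
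*In particular, $\liminf_{\sigma\to0}R_t(\sigma)/\underline R_t(\sigma)\le4/\pi$.*

(c) *Suppose that $R_t(a\sigma)/R_t(\sigma)\to a^{2\theta}$ as $\sigma\to0$, for some $\theta\in[0,1]$ and every $a>0$. Then $\limsup_{\sigma\to0}R_t(\sigma)/\underline R_t(\sigma)\le1/\Psi(\theta)$.*

The factor in (a) equals $2q/(q+1)$. Without assumptions on $\lambda_i$ and $c_i$, the series in (2.1) cannot be evaluated. We randomize the hyper-parameter instead, in three steps.

- Step 1: Write the $H_G^s$-filter as an average of $H_G^t$-filters.
- Step 2: Bound $R_s$ from below by an average of $R_t$ over noise levels. This yields (b) and (c).
- Step 3: Find a different randomization that controls bias and variance at a single noise level. This yields (a).

Step 1 is the classical self-decomposability of the logistic law; see [14] for this notion.

**Lemma 3.2.** *For $q>1$, the even function*
$$k_q(u)=\frac{q\sin(\pi/q)}{2\pi\,(\cosh u+\cos(\pi/q))}$$
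*is a probability density, and $g(x)=\int_{\mathbb R} g(q(x-u))\,k_q(u)\,du$.*

**Proof.** The distribution function $g$ has characteristic function $\chi(\omega)=\pi\omega/\sinh\pi\omega$. The standard integral
$$\int_{\mathbb R}\frac{e^{i\omega u}\,du}{\cosh u+\cos a}=\frac{2\pi\sinh a\omega}{\sin a\,\sinh\pi\omega},\qquad 0<a<\pi,$$
shows that $k_q$ has Fourier transform $\chi(\omega)/\chi(\omega/q)$. ∎

In Step 2, the law of the random noise level does not depend on $s$, $t$ or the problem.

**Lemma 3.3 (Averaging over noise levels).** *For all $\sigma>0$, we have $\underline R_t(\sigma)\ge\mathbb E\,R_t(\sigma\sqrt\ell)$.*

**Proof.** We bound $e(\lambda;s)$ from below for each $\lambda>0$ and $s\le t$. If $s=t$, then $\mathbb E\ell=1$ gives
$$e(\lambda;t)=\mathbb E[\sigma^2\ell\, V_t(\lambda)+B_t(\lambda)]\ge\mathbb ER_t(\sigma\sqrt\ell).$$

Let $s<t$. Take $U,U'$ independent, with density $k_q$ and distribution function $K$. The filter $h_i^u$ decreases in $u$, so Lemma 3.2 gives
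$$g(x_i)^2=\mathbb E\big[h_i^Uh_i^{U'}\big]\ge\mathbb E\big(h_i^{\max(U,U')}\big)^2=\int(h_i^u)^2\,2K\,dK,$$
$$(1-g(x_i))^2\ge\mathbb E\big(1-h_i^{\min(U,U')}\big)^2=\int(1-h_i^u)^2\,2(1-K)\,dK .$$
Inserting these bounds in (2.1), we obtain
$$e(\lambda;s)\ge\int\Big[\frac{\sigma^2K}{1-K}V(h^u)+B(h^u)\Big]2(1-K)\,dK\ge\int_0^1R_t\Big(\sigma\sqrt{\tfrac w{1-w}}\Big)\,2(1-w)\,dw .$$
If $w$ has density $2(1-w)$ on $(0,1)$, then $w/(1-w)$ has the law of $\ell$. ∎

Step 3 is the following lemma, proved in Appendix A.

**Lemma 3.4 (Randomized hyper-parameter).** *For each $q\ge1$ there is a symmetric real random variable $U$ such that*
$$\mathbb E\big[g(q(x-U))^2\big]\le\frac{2q}{q+1}\,g(x)^2\qquad\text{for all }x\in\mathbb R .$$

**Proof of Theorem 3.1.** (a) Take $U$ from Lemma 3.4. Since $1-g(x)=g(-x)$ and $U$ is symmetric, applying the lemma at $x_i$ and at $-x_i$ gives
$$\mathbb E(h_i^U)^2\le\tfrac{2q}{q+1}\,g(x_i)^2,\qquad \mathbb E(1-h_i^U)^2\le\tfrac{2q}{q+1}\,(1-g(x_i))^2 .$$
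Hence
$$R_t(\sigma)\le\mathbb E\big[\sigma^2V(h^U)+B(h^U)\big]\le\tfrac{2q}{q+1}\,e(\lambda;s).$$
It remains to take the infimum over $\lambda$.

(b) Let $f(y)=\ln R_t(e^{y/2})$. By the monotonicity properties after Definition 2.1, $f$ is nondecreasing and 1-Lipschitz. Put $W=\ln\ell$, and let $\mathbb E_\theta$ be expectation under the law with density $e^{\theta W}/\Psi(\theta)$ relative to $\mathbb P$. Lemma 3.3 and Jensen's inequality give
$$\ln\frac{\underline R_t(e^{y/2})}{R_t(e^{y/2})}\ge\ln\mathbb E\,e^{f(y+W)-f(y)}\ge\ln\Psi(\theta)+\mathbb E_\theta\big[f(y+W)-f(y)-\theta W\big].\tag{3.1}$$

Set $y_j=2\ln\sigma_j$. Then $y_1-y_0=2D$ and $f(y_1)-f(y_0)=2D\theta$. For every real $w$,
$$\int_{y_0}^{y_1}\big[f(y+w)-f(y)-\theta w\big]dy=\int_0^w\Big(\big[f(y_1+v)-f(y_1)\big]-\big[f(y_0+v)-f(y_0)\big]\Big)dv .$$
Both brackets on the right lie between $0$ and $v$, so the integral is at least $-w^2/2$. Averaging (3.1) over $[y_0,y_1]$ therefore yields
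$$\frac1D\int_{\sigma_0}^{\sigma_1}\ln\frac{R_t}{\underline R_t}\,\frac{d\sigma}\sigma\le-\ln\Psi(\theta)+\frac{\mathbb E_\theta W^2}{4D}.$$

Under the tilted law, $|W|$ has a density proportional to
$$\frac{\cosh((\theta-\frac12)w)}{\cosh(w/2)}\cdot\frac1{\cosh^2(w/2)},\qquad w>0 .$$
The first factor is nonincreasing, and the second is proportional to the logistic density. Thus $\mathbb E_\theta W^2$ is at most the logistic variance $\pi^2/3$. This proves the displayed bound. Letting $\sigma_0\to0$ gives the bound on the lower limit.

(c) By Lemma 3.3 and Fatou's lemma, $\liminf_{\sigma\to0}\underline R_t/R_t\ge\mathbb E\,\ell^\theta=\Psi(\theta)$. ∎

The proof never uses the particular weights $1/\lambda_i$ and $c_i^2$ in (2.1). Theorem 3.1 therefore also holds for centered noise that is colored or non-Gaussian, and for the prediction error, provided the oracle errors are finite and positive.

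### 3.2 Power-law tails: convergence rates

Define
$$\mathcal V(\tau)=\sum_{\lambda_i>\tau}\lambda_i^{-1},\qquad\mathcal B(\tau)=\sum_{\lambda_i\le\tau}c_i^2 .$$

**Assumption 3.5.** There are $\alpha>0$ and $\beta\in[1,2)$ such that $\mathcal V(\tau)\asymp\tau^{-\beta}$ and $\mathcal B(\tau)\asymp\tau^\alpha$ as $\tau\to0$. We define $r$ by $2r+1=\alpha+\beta$.

Direct summation shows that the hypotheses of [9] imply this assumption, with the same $r$ and $\beta$. Assumption 3.5 also allows individual coefficients to vanish or fluctuate. The threshold $s=r-\frac{\beta+1}2$ corresponds to $\alpha=2s+2$.

**Theorem 3.6 (Rates and constants).** *Under Assumption 3.5, $e(\cdot\,;s)$ has a minimizer for small $\sigma$. As $\sigma\to0$, every minimizer $\lambda_*$ and the oracle error have the following orders.*

| regime | $\lambda_*$ | $R_s(\sigma)$ |
|---|---|---|
| $s>r-\frac{\beta+1}2$ | $\sigma^{\frac{2s+2}{2r+1}}$ | $\sigma^{2-\frac{2\beta}{2r+1}}$ |
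| $s=r-\frac{\beta+1}2$ | $\big(\sigma^2/\ln\frac1\sigma\big)^{\frac{s+1}{2r+1}}$ | $\sigma^{2-\frac{2\beta}{2r+1}}\big(\ln\frac1\sigma\big)^{\frac\beta{2r+1}}$ |
| $s<r-\frac{\beta+1}2$ | $\sigma^{\frac{2s+2}{2s+2+\beta}}$ | $\sigma^{2-\frac{2\beta}{2s+2+\beta}}$ |

*Suppose further that $\mathcal V(\tau)\sim v\tau^{-\beta}$ and $\mathcal B(\tau)\sim b\tau^\alpha$. Put $p=s+1$, $\bar\alpha=\min(\alpha,2p)$, $\theta=\bar\alpha/(\bar\alpha+\beta)$, and*
$$v_s=v\,\Psi(\beta/p),\qquad b_s=\begin{cases}b\,\Psi(\alpha/p),&\alpha<2p,\\ 2b\,\theta\ln(1/\sigma),&\alpha=2p,\\ \sum_ic_i^2\lambda_i^{-2p},&\alpha>2p.\end{cases}$$
*Then*
$$\lambda_*\sim\Big(\frac{\beta v_s\sigma^2}{\bar\alpha\, b_s}\Big)^{\frac p{\bar\alpha+\beta}},\qquad R_s(\sigma)\sim\Big(\frac{v_s\sigma^2}\theta\Big)^\theta\Big(\frac{b_s}{1-\theta}\Big)^{1-\theta}.\tag{3.2}$$

**Proof.** Write $\lambda=\tau^p$. The filter satisfies $h_i^2=\mathbb P(\lambda_i>\tau\ell^{-1/p})$ and $(1-h_i)^2=\mathbb P(\lambda_i\le\tau\ell^{1/p})$. Hence
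$$V_s(\lambda)=\mathbb E\,\mathcal V(\tau\ell^{-1/p}),\qquad B_s(\lambda)=\mathbb E\,\mathcal B(\tau\ell^{1/p}).\tag{3.3}$$
The bounds $\mathcal V(\tau)\lesssim\tau^{-\beta}$ and $\mathcal B(\tau)\lesssim\min(1,\tau^\alpha)$ hold for all $\tau>0$.

Assume first the exact asymptotics, and let $\tau\to0$. Since $\beta<2p$, dominated convergence gives $V_s\sim v_s\tau^{-\beta}$. For the bias there are three cases.

- If $\alpha<2p$, dominated convergence gives $B_s\sim b\Psi(\alpha/p)\tau^\alpha$.
- If $\alpha>2p$, then $B_s/\lambda^2$ increases to $\sum_ic_i^2\lambda_i^{-2p}$. This sum is finite, as one sees by grouping the $\lambda_i$ dyadically.
- If $\alpha=2p$, fix a small $\eta>0$. The event $\ell>\eta/\lambda$ contributes $O(\lambda^2)$ to (3.3). On its complement, the ratio of $\mathcal B(\tau\ell^{1/p})$ to $b\lambda^2\ell^2$ tends to 1 uniformly as $\eta\to0$. Since $\mathbb E[\ell^2;\ell\le\eta/\lambda]\sim2\ln(1/\lambda)$, we get $B_s\sim2b\lambda^2\ln(1/\lambda)$.

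Define $\tau_0$ by $\tau_0^{\bar\alpha+\beta}=\beta v_s\sigma^2/(\bar\alpha b_s)$, and set $\tau=\zeta\tau_0$. In all three cases, as $\sigma\to0$,
$$\frac{\sigma^2V_s}{b_s\tau_0^{\bar\alpha}}\to\frac{\bar\alpha}\beta\,\zeta^{-\beta},\qquad\frac{B_s}{b_s\tau_0^{\bar\alpha}}\to\zeta^{\bar\alpha},\tag{3.4}$$
locally uniformly in $\zeta\in(0,\infty)$. Because $V_s$ decreases and $B_s$ increases, minimizers exist and stay in a compact range of $\zeta$. The sum of the two limits has its unique minimum $1/(1-\theta)$ at $\zeta=1$. This proves (3.2).

Under Assumption 3.5 alone, put $v=b=1$. The same estimates, with Fatou's lemma for the lower bounds, show that the upper and lower limits in (3.4) are within constant factors of the right-hand sides. These factors do not depend on $\zeta$. So the minimizers again stay in a compact range of $\zeta$, and the table follows. ∎

### 3.3 Non-diagonal norms: a shifted threshold

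Let $\|\cdot\|_\star$ be any Hilbert norm on $H_G^t$ such that
$$\|v\|_{H_G^t}^2\le\|v\|_\star^2\le\kappa\|v\|_{H_G^t}^2 .\tag{3.5}$$
Every equivalent Hilbert norm has this form after a rescaling, which $\lambda$ absorbs. The $\psi_i$ need not be orthogonal for this norm. Let $R_\star(\sigma)$ be its oracle error.

**Theorem 3.7 (Non-diagonal norms).**

(a) *If $s\geq0$ and $t\ge2s+2$, then $R_\star(\sigma)\le8\kappa R_s(\sigma)$ for all $\mathcal L$, $\phi_*$ and $\sigma$.*

(b) *Suppose that Assumption 3.5 holds and $t>\alpha=2r+1-\beta$. Then every norm satisfying (3.5) has*
$$\lambda_*\asymp\sigma^{\frac{2t+2}{2r+1}},\qquad R_\star(\sigma)\asymp\sigma^{2-\frac{2\beta}{2r+1}} .$$

(c) *Suppose that Assumption 3.5 holds. For every $\alpha'>t$ and $\kappa>1$, some norm satisfying (3.5) has $R_\star(\sigma)\gtrsim\sigma^{2\alpha'/(\alpha'+\beta)}$ as $\sigma\to0$. Consequently, (b) fails whenever $t<\alpha$, and (a) fails with any constant whenever $t<2s+2$.*

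Let $\phi_\lambda$ be the mean of the regularized estimator. Write its error as $\sigma^2V_\star(\lambda)+B_\star(\lambda)$, where $B_\star(\lambda)=\|\phi_*-\phi_\lambda\|^2$. The next lemma is proved in Appendix A.

**Lemma 3.8.** *Let $\lambda=\tau^{t+1}$ and $\Omega(\tau)=\sum_ic_i^2\min\{1,(\tau/\lambda_i)^t\}$. Then*
$$\kappa^{-3}V_t(\lambda)\le V_\star(\lambda)\le\kappa V_t(\lambda),\qquad\max\big\{B_\star(\lambda),\ \tau^t\|\phi_\lambda\|^2_{H_G^t}\big\}\le2\kappa\,\Omega(\tau).$$

**Proof of Theorem 3.7.** (a) Fix $\tau>0$ and let $z_i=\lambda_i/\tau$. The $H_G^s$-filter $h$ with hyper-parameter $\tau^{s+1}$ satisfies
$$2h_i\ge\min(1,z_i^{s+1})\ge\frac{z_i^{t+1}}{z_i^{t+1}+1},\qquad 4(1-h_i)^2\ge\min(1,z_i^{-2s-2})\ge\min(1,z_i^{-t}).$$
Lemma 3.8 then gives $V_\star(\tau^{t+1})\le4\kappa V_s(\tau^{s+1})$ and $B_\star(\tau^{t+1})\le8\kappa B_s(\tau^{s+1})$. Take the infimum over $\tau$.

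(b) Since $t>\alpha$, for all $\tau>0$ we have
$$\Omega(\tau)\le\sum_{k\ge0}2^{-(k-1)t}\,\mathcal B(2^k\tau)\lesssim\tau^\alpha .$$
Put $\bar\tau=\min(\tau,1)$. By Lemma 3.8, $B_\star\lesssim\tau^\alpha$ and $\|\phi_\lambda\|^2_{H_G^t}\lesssim\bar\tau^{\alpha-t}$.

For the lower bound on the bias, let $\eta\in(0,1)$ and project onto the span of the $\psi_i$ with $\lambda_i\le\eta\bar\tau$. This gives
$$c\,(\eta\bar\tau)^{\alpha/2}\le\mathcal B(\eta\bar\tau)^{1/2}\le B_\star^{1/2}+(\eta\bar\tau)^{t/2}\|\phi_\lambda\|_{H_G^t}\le B_\star^{1/2}+C\eta^{t/2}\bar\tau^{\alpha/2},$$
with $c,C>0$ independent of $\eta$ and $\tau$. A small fixed $\eta$ yields $B_\star\gtrsim\bar\tau^\alpha$.

Also, $V_\star\asymp\tau^{-\beta}$ for small $\tau$, by Lemma 3.8 and (3.3). The error is therefore comparable to $\sigma^2\tau^{-\beta}+\tau^\alpha$ for small $\tau$, and bounded away from zero elsewhere. Both rates follow.

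(c) Let $w=\sum_iw_i\psi_i$, where $w_i^2=\epsilon\lambda_i^{\alpha'+\beta-1}$ and the signs are chosen so that $w_ic_i\ge0$. The upper bound on $\mathcal V$ and dyadic grouping show that $w\in H_G^t$. For a small fixed $\eta$ we have $\mathcal V(\eta\tau)-\mathcal V(\tau)\gtrsim\tau^{-\beta}$. Hence $\sum_{\lambda_i\le\tau}w_i^2\gtrsim\tau^{\alpha'}$ for $\tau\le1$. Define
$$\|v\|_\star^2=\|v\|_{H_G^t}^2+\langle v,w\rangle_{H_G^t}^2 .$$
This norm satisfies (3.5) when $\epsilon>0$ is small.

Let $h$ be the $H_G^t$-filter with $\lambda=\tau^{t+1}$, and put $m_\lambda=\langle\phi_\lambda,w\rangle_{H_G^t}$. The normal equations give
$$\langle\phi_*-\phi_\lambda,\psi_i\rangle=(1-h_i)(c_i+m_\lambda w_i),\qquad m_\lambda=\frac{\sum_ih_ic_iw_i\lambda_i^{-t}}{1+\sum_i(1-h_i)w_i^2\lambda_i^{-t}} .$$
Thus $m_\lambda$ is positive and decreasing in $\lambda$, and the terms $c_i$ and $m_\lambda w_i$ never cancel. For $\lambda\le1$,
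$$B_\star(\lambda)\ge\tfrac14m_1^2\sum_{\lambda_i\le\tau}w_i^2\gtrsim\tau^{\alpha'} .$$
For $\lambda>1$ we have $B_\star(\lambda)\ge B_t(1)>0$. Together with $V_\star\gtrsim\tau^{-\beta}$ for small $\tau$, this proves the lower bound on $R_\star$.

The rate in (b) is $\sigma^{2\alpha/(\alpha+\beta)}$, so for $t<\alpha$ it is contradicted by any $\alpha'\in(t,\alpha)$. If $t<2s+2$, take a problem from Section 4.2 and choose $t<\alpha'<\alpha<2s+2$. Theorem 3.6 then gives $R_\star/R_s\to\infty$. ∎

## 4 Examples

### 4.1 A nearly extremal problem for each pair of norms

**Proposition 4.1.** *For all $0\le s<t$ there are $\mathcal L$ and $\phi_*$ such that*
$$\limsup_{\sigma\to0}\frac{R_t(\sigma)}{R_s(\sigma)}\ge\frac{2q}{q+1}\Big(1+\frac{q-1}{2q^2(q+1)}\Big)^{-1}.$$

The term in parentheses is less than $1.05$. Indeed, with $d=q-1$,
$$q^2(q+1)-10(q-1)=2-5d+4d^2+d^3>0 .$$
So Theorem 3.1(a) is within 5% of the optimum for each pair, even in the small noise limit. As $q\to\infty$, the optimal factor is $2-2/q+O(q^{-2})$.

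**Proof.** We construct a problem on which all $H_G^t$-filters have nearly the same error. Let $X$ be exponential with rate $q$, so that $e^{-qX}$ is uniform on $(0,1)$. Then $\mathbb Eg(q(X-u))^2=1/(1+e^{qu})$, and hence
$$\mathbb E\big[g(q(X-u))^2+g(q(X+u))^2\big]=1\qquad\text{for all }u.\tag{4.1}$$
Let $T=\tanh(X/2)$. Integration by parts gives $\mathbb ET=(1-\mathbb ET^2)/(2q)$. Also, $\mathbb ET^2<\mathbb EX^2/4=1/(2q^2)$. Therefore
$$2\,\mathbb Eg(X)^2=\tfrac12\mathbb E(1+T)^2=\frac{q+1+(q-1)\mathbb ET^2}{2q}<\frac{q+1}{2q}\Big(1+\frac{q-1}{2q^2(q+1)}\Big).\tag{4.2}$$

*A finite-rank problem.* For $1\le j\le n$, put $X_j=q^{-1}\ln(n/j)$ and $\mu_j=e^{X_j/(s+1)}$. For each $j$, take $\lceil N\mu_j/n\rceil$ eigenfunctions with eigenvalue $\mu_j$ and coefficient zero. Add one eigenfunction with eigenvalue $1/\mu_j$ and coefficient $n^{-1/2}$. Use the noise level $\sigma_0=N^{-1/2}$.

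As $N\to\infty$, the error of the filter (2.2) with $\lambda=1$ converges, uniformly in $u$, to
$$\frac1n\sum_{j=1}^n\big[g(q(X_j-u))^2+g(q(X_j+u))^2\big].$$
This is a Riemann sum for (4.1) in the variable $e^{-qX}$. The integrand is monotone with values in $[0,2]$, so the sum is within $2/n$ of 1. Likewise, $e(1;s)\to2\,\mathbb Eg(X)^2$ as $N\to\infty$ and then $n\to\infty$. By (4.2), we can fix $n$ and $N$ so that $R_t(\sigma_0)/e(1;s)$ exceeds the claimed bound.

*The small noise limit.* Let $\varepsilon_m=2^{-m^2}$. Form the direct sum of copies of this problem, multiplying the eigenvalues of copy $m$ by $\varepsilon_m$ and its coefficients by $\varepsilon_m^{1/2}$. The resulting operator is of trace class.

At noise level $\varepsilon_m\sigma_0$, the errors on copy $m$ are $\varepsilon_m$ times the original ones, after rescaling the hyper-parameter. This bounds the $H_G^t$ oracle error from below. For $H_G^s$, choose $\lambda=\varepsilon_m^{s+1}$. Since $2s+2\ge2$, formula (2.1) shows that each copy $k\ne m$ contributes at most
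$$C\varepsilon_m\min(\varepsilon_k/\varepsilon_m,\ \varepsilon_m/\varepsilon_k).$$
These contributions sum to $o(\varepsilon_m)$, and the claim follows. ∎

### 4.2 Polynomial decay: the constant $4/\pi$ and the best $s$

Take $\lambda_i=i^{-2}$ and $c_i=\lambda_i^r$, with $r>1/4$. Then $\mathcal V$ and $\mathcal B$ have exact power asymptotics, with $\beta=3/2$ and $\alpha=2r-1/2$. As $r$ varies, $\theta=\alpha/(\alpha+\beta)$ takes every value in $(0,1)$.

Above the threshold, the error in (3.2) depends on $s$ only through the factor
$$\Psi\big((1-\theta)z\big)^{\theta}\,\Psi(\theta z)^{1-\theta},\qquad z=\frac{2r+1}{s+1}.$$
Its logarithm is strictly convex in $z$. By the symmetry of $\Psi$, the derivative vanishes at $z=1$. The best smoothness is therefore $s=2r$, where the factor equals $\Psi(\theta)$. This is expected, since $s=2r$ and $\lambda=\sigma^2$ give the Wiener filter.

As $s\to\infty$, the factor tends to 1. Consequently,
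$$\lim_{t\to\infty}\ \lim_{\sigma\to0}\frac{R_t(\sigma)}{R_{2r}(\sigma)}=\frac1{\Psi(\theta)} .$$
For each $\theta\in(0,1)$, no constant smaller than $1/\Psi(\theta)$ works for all $t$ in Theorem 3.1(b) or (c). The value $4/\pi$ occurs at $r=1$.

### 4.3 Penalties with variable coefficients

In the Fredholm equation tested in [9], the eigenfunctions are proportional to $\sin(i\pi x)$ and $\lambda_i\asymp i^{-4}$. Thus $H_G^{1/2}=H_0^1$ and $H_G^1=H^2\cap H_0^1$, with equivalent norms. Let $a(x)$ be any measurable weight bounded above and away from zero. Theorem 3.7(b) gives the optimal rate for the penalty $\int_0^1a|\phi'|^2$ when $\alpha<1/2$, and for $\int_0^1a|\phi''|^2$ when $\alpha<1$. In general, neither penalty is diagonal in the sine basis.

## 5 Limitations

All results concern oracle hyper-parameters. They give no rule for choosing $s$ or $\lambda$ from data.

The constants $2$ and $4/\pi$ are optimal as bounds valid for all $s\le t$. For a fixed pair, we determine the optimal factor in Theorem 3.1(a) only to within 5%, and we do not determine the optimal averaged factor.

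In Theorem 3.7, the constant $8\kappa$ is not optimized, and part (b) leaves out the case $t=\alpha$. Norms that are not equivalent to any $H_G^t$ are not covered.

## 6 Conclusion

Over-smoothing within the scale $H_G^s$ has a bounded cost on every problem. It costs less than a factor 2 at any noise level, and at most $4/\pi$ in geometric mean as the noise vanishes. Under power-law tails, the rates are now determined for every $s$, including the threshold. If the penalty is only equivalent to a norm in the scale, smoothness $2s+2$ is necessary and sufficient to guarantee the accuracy of $H_G^s$ up to a constant.

## Appendix A. Technical proofs

**Proof of Lemma 3.4.** For $q=1$, take $U=0$. For $q>1$ we construct $U$ and write $F(x)=\mathbb E[g(q(x-U))^2]$. Primes denote derivatives in $x$.

*Case $1<q\le2$.* Put $\delta=q-1$ and $a=1/\delta$. Let $Y$ have the Beta$(a,a)$ law, and define the symmetric variable $U$ by $e^{qU}=Y/(1-Y)$. Write $z=e^{-x}$ and $Z=z^q$. Euler's integral formula gives
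$$F(x)=\mathbb E\frac{(1-Y)^2}{(1-(1-Z)Y)^2}=F(0)\ {}_2F_1(2,a;2a+2;1-Z),\qquad F(0)=\frac q{2(q+1)} .$$
In the variable $Z$, the hypergeometric equation reads
$$Z(1-Z)F_{ZZ}-[a-1+(a+3)Z]F_Z-2aF=0 .$$
In the variable $x$ it becomes $\mathcal MF=0$, where
$$\mathcal Mf=\delta(1-Z)f''+q\,[1+(1+2\delta)Z]f'-2q^2Zf .$$

We have $g^2=(1+z)^{-2}$, $(g^2)'=2z(1+z)^{-3}$ and $(g^2)''=2z(2z-1)(1+z)^{-4}$. Hence
$$\mathcal M(g^2)=\frac{2z\,N(z)}{(1+z)^4},\qquad N(z)=1+(1+3\delta)z-z^\delta\big[\delta(1-\delta)z^2+z+(1+\delta)^2\big].$$
For $x>0$, concavity gives $\tanh(\delta x/2)\ge\delta\tanh(x/2)$. Equivalently,
$$z^\delta\le\frac{1-\delta+(1+\delta)z}{1+\delta+(1-\delta)z}\qquad(z<1),$$
and the inequality is reversed for $z>1$. Replacing $z^\delta$ by this fraction turns $N(z)$ into
$$\frac{\delta(1+\delta)(1-z^2)\,(\delta+(1-\delta)z)}{1+\delta+(1-\delta)z}.$$
Therefore $\mathcal M(g^2)$ is positive for $x>0$, negative for $x<0$, and zero at $x=0$.

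The Wronskian $w=F'g^2-F(g^2)'$ satisfies
$$\delta(1-Z)w'+q\,[1+(1+2\delta)Z]\,w=-F\,\mathcal M(g^2).$$
At $x=0$ this gives $w(0)=0$.

- On $x>0$, the equation shows that $w'<0$ wherever $w>0$. If $w(x_1)>0$ for some $x_1>0$, then $w\ge w(x_1)$ on $(0,x_1]$, contradicting $w(0)=0$. So $w\le0$ on $(0,\infty)$.
- On $x<0$, it shows that $w'<0$ wherever $w<0$. If $w(x_1)<0$ for some $x_1<0$, then $w\le w(x_1)$ on $[x_1,0)$, again a contradiction. So $w\ge0$ on $(-\infty,0)$.

Since $(F/g^2)'=w/g^4$, the ratio $F/g^2$ is largest at $x=0$. There it equals $2q/(q+1)$.

*Case $q>2$.* Put $\gamma=\frac{q-3}{q+1}\in(-\frac13,1)$, $T=\tanh(x/2)$ and $S=(1+\gamma)T^3/(1+\gamma T^2)$. Define
$$P(x)=\frac12+\frac{T(q-T^2)}{(q+1)(1+\gamma T^2)}=\frac12+\frac{q}{q+1}\,T-\frac{q-1}{2(q+1)}\,S .$$
Then $P(-\infty)=0$ and $P(\infty)=1$. We first show that $P(x)=\mathbb Eg(q(x-U))$ for a symmetric $U$.

On the strip $|\mathrm{Im}\,x|\le\pi/2$ we have $|T|\le1$. So $P$ is holomorphic in a neighborhood of the strip, and $P'$ decays exponentially and uniformly in it. At $x=u+i\pi/2$ we have $T=e^{i\varphi}$ with $\sin\varphi=1/\cosh u$, and
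$$m(u):=\frac{P(u+\frac{i\pi}2)-P(u-\frac{i\pi}2)}{\pi i}=\frac{8\sin^3\varphi}{\pi(q+1)\,|1+\gamma e^{2i\varphi}|^2}.$$
This function is positive, even and integrable. Shifting contours in the Fourier transform of $m'$ gives
$$\widehat{P'}(\omega)=\frac{\pi\omega/2}{\sinh(\pi\omega/2)}\,\widehat m(\omega).$$
Thus $m$ is the density of a symmetric variable $U_1$, and $P(x)=\mathbb Eg(2(x-U_1))$. Let $U_2$ be independent of $U_1$, with density $k_{q/2}$. By Lemma 3.2, $U=U_1+U_2/2$ has the required property.

Since $g^2=g-g'$, we have $F=P-P'/q$. Using $g=(1+T)/2$, $T'=(1-T^2)/2$ and $q=(3+\gamma)/(1-\gamma)$, we obtain
$$\frac{2q}{q+1}\,g^2-F=\frac{q-1}{2(q+1)}\Big(T^2+S-\frac{S'}q\Big)=\frac{q-1}{16q}\cdot\frac{T^2(1+T)^2\,Q(T)}{(1+\gamma T^2)^2},$$
where
$$Q(T)=3+2\gamma+3\gamma^2+4\gamma(1-\gamma)T+\gamma(1+6\gamma+\gamma^2)T^2 .$$
For real $x$ we have $|T|<1$. If $0\le\gamma<1$, then $Q\ge3-1>0$. If $-\frac13<\gamma<0$, then $Q\ge\frac83-\frac{16}9-\frac13>0$. Hence $F\le\frac{2q}{q+1}g^2$. ∎

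**Proof of Lemma 3.8.** We use two facts about bounded injective operators with $0\le A_1\le A_2$.

- $A_1^\mu\le A_2^\mu$ for $0<\mu\le1$ (Heinz [6]).
- The range of $A_1^{1/2}$ is contained in that of $A_2^{1/2}$, and $\|A_2^{-1/2}v\|\le\|A_1^{-1/2}v\|$ on it (Douglas [4]).

*A change of variables.* We work in $H$ and put $p=t+1$. By (3.5), there is an operator $M$ with $I\le M\le\kappa I$ such that $\|v\|_\star=\|M^{1/2}\mathcal L^{-t/2}v\|$. Set
$$X=\mathcal L^{p/2}M^{-1/2},\qquad A=(XX^*)^{1/p}.$$
Then $\kappa^{-1}\mathcal L^p\le A^p\le\mathcal L^p$, and so $\kappa^{-1/p}\mathcal L\le A\le\mathcal L$. It follows that $J=A^{-1/2}\mathcal L^{1/2}$ is an isomorphism of $H$, with
$$\|v\|^2\le\|Jv\|^2\le\kappa\|v\|^2 .\tag{A.1}$$

The operator $X$ is injective with dense range, so $X=A^{p/2}O$ for a unitary $O$. For $v\in H_G^t$, this gives $Jv=A^{t/2}OM^{1/2}\mathcal L^{-t/2}v$. Hence $J$ maps $H_G^t$ onto $A^{t/2}H$, and
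$$\|v\|_\star=\|A^{-t/2}Jv\|,\qquad \mathcal L^{1/2}v=A^{1/2}Jv .$$
In the variable $Jv$, the penalized loss is therefore that of Section 2.2, with operator $A$ and true function $J\phi_*$. With $h(x)=x^p/(x^p+\lambda)$, we get
$$J\widehat\phi_\lambda=h(A)J\phi_*+\sigma\,h(A)A^{-1/2}\xi .$$

*Variance.* By the min–max principle, the eigenvalues $a_i$ of $A$ satisfy $\kappa^{-1/p}\lambda_i\le a_i\le\lambda_i$. Hence $\kappa^{-1}h(\lambda_i)\le h(a_i)\le h(\lambda_i)$, and
$$\kappa^{-2}V_t(\lambda)\le\sum_i\frac{h(a_i)^2}{a_i}\le\kappa V_t(\lambda).$$
Together with (A.1), this gives the bounds on $V_\star$.

*Bias.* Write $\phi_*=u+v$, where $u$ collects the components with $\lambda_i\le\tau$. Then $\Omega(\tau)=\|u\|^2+\tau^t\|v\|^2_{H_G^t}$. Let $f$ be either $1-h(x)$ or $(\tau/x)^{t/2}h(x)$. In both cases $0\le f(x)\le\min\{1,(\tau/x)^{t/2}\}$. Therefore
$$\|f(A)J\phi_*\|\le\|Ju\|+\tau^{t/2}\|v\|_\star\le\sqrt{2\kappa\,\Omega(\tau)} .$$
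For the first choice of $f$, the left side equals $\|J(\phi_*-\phi_\lambda)\|\ge\|\phi_*-\phi_\lambda\|$. For the second, it equals $\tau^{t/2}\|\phi_\lambda\|_\star\ge\tau^{t/2}\|\phi_\lambda\|_{H_G^t}$. ∎
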